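\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mT}{\mathcal{T}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{\bf Generalized Bayesian Additive Regression Trees: A Short Proof of Posterior Concentration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generalized Bayesian additive regression trees (G-BART) model the natural parameter of an exponential family by a sum of trees. Saha (2023) studied their posterior concentration by means of tests, sieves and metric entropy. We give a short proof that uses none of these. Pairing each response with an independent copy cancels the normalizing constant of the family. Jensen's inequality and a count of the regions cut out by hyperplanes then bound the posterior risk directly. The near-minimax rates for step functions and H\"older functions follow for every fixed design, with no upper tail condition on the step heights. Examples show that the printed statements need some corrections. In particular, the rate stated for monotone functions of two or more covariates is false under the stated assumptions.
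\end{abstract}

\section{Introduction}\label{sec:intro}

Bayesian regression trees \citep{cgm98,dms98} and their additive ensembles, known as BART \citep{cgm10}, are standard tools of nonparametric regression. For Gaussian responses, their posteriors were shown to concentrate at nearly optimal rates by \citet{pr17}, \citet{rp20} and \citet{rs19}. \citet{ly18} treated smoothed trees, and \citet{jr23} treated anisotropic functions. \citet{saha} allowed the response to come from an exponential family and stated rates for step, monotone and H\"older functions (Theorems 4.1, 4.3 and 4.4 there). Most recently, \citet{jp26} analysed single trees with Poisson responses.

The usual route to such results is Theorem 4 of \citet{gv07}, which rests on the existence of tests between Hellinger balls. One builds a sieve, bounds its entropy and the prior mass of its complement, and controls two moments of the log-likelihood ratio. For G-BART this route also draws on a tail bound for branching processes \citep{rs19} and on approximation by k-d trees over regular designs \citep{rp20}. Tests can be avoided by tempering the likelihood \citep{zhang06,ly18} or by replacing it \citep{bb20}, but both devices change the posterior.

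In this paper we treat the ordinary posterior by a direct argument. It gives one risk bound, Theorem \ref{thm:main}, and each rate follows by exhibiting one approximating tree. The proof uses none of the results just cited. It also needs no regularity of the design and no upper tail bound for the step heights.

Our conclusions compare with those of \citet{saha} as follows, once two of the hypotheses there are read as the original proof uses them (see Section \ref{sub:heights} and Assumption 1). Firstly, the theorem on step functions is obtained in its whole range, and also at the endpoint $\gamma=1/2$ of its logarithmic exponent. Secondly, the H\"older rate is obtained in every exponential family if the true function stays bounded as $n$ grows. If the function grows like $\sqrt{\log n}$, the rate is obtained under a condition on the variance of the response, which Gaussian and multinomial responses satisfy. Without any such condition the statement is false. Finally, the theorem on monotone functions is false as stated for two or more covariates. Under a similar variance condition we prove its rate for one covariate, and a slower rate on lattices in higher dimensions.

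Section \ref{sec:prior} sets up the model and Section \ref{sec:conc} explains the method. Section \ref{sec:results} contains the theorems, Section \ref{sec:impl} applies them to particular responses, and Section \ref{sec:disc} lists what remains open. The supplementary material contains the proof of the risk bound and the counterexamples.

\subsection{Notations}
We write $a\lesssim b$ if $a\le Cb$ for all large $n$, and $a\asymp b$ if also $b\lesssim a$. The positive constants $c,C$ may change from line to line. They may depend on the response family, on the fixed parameters of the prior and on the constants in the hypotheses. They do not depend on $n$, the design or the true function, nor on the number $q$ of covariates unless $q$ is said to be fixed. The Hellinger distance is given by $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2\le2$, so that the affinity $\int\sqrt{dP\,dP'}$ equals $1-H^2/2$.

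\section{The Generalized BART Prior}\label{sec:prior}

Fix $p\ge1$ and an exponential family $\{P_\theta:\theta\in\R^p\}$ with densities
\[
p_\theta(y)=\exp\{\theta^\top\phi(y)-A(\theta)\}
\]
with respect to a base measure. The function $A$ is smooth and convex; it is $-\log g$ in the notation of \citet{saha}. The design points $x_1,\dots,x_n\in[0,1]^q$ are deterministic and arbitrary. We observe $Y=(Y_1,\dots,Y_n)$ with independent coordinates $Y_i\sim P_{f_0(x_i)}$. Both $q$ and the true function $f_0:[0,1]^q\to\R^p$ may depend on $n$.

A tree is a finite binary tree with a rule at each internal node. The rule $(l,u)$ sends a point to the left if its $l$-th coordinate is at most the cut point $u$, and to the right otherwise. A height in $\R^p$ at each leaf turns the tree into a step function. A forest $\mE$ is a list of $T$ trees, with $T$ fixed, and $K=K(\mE)$ is its total number of leaves. The sums of step functions on its trees form a linear space $V_\mE$ of dimension at most $pK$.

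List the nodes of a tree or forest in depth-first order, writing for each either its rule or the symbol ``leaf''. This gives a word of length $2K-1$ or $2K-T$ that determines it. Hence
\begin{equation}\label{eq:count}
\text{$N$ rules generate at most $(N+1)^{2K}$ trees, or forests, with $K$ leaves.}
\end{equation}

The prior $\Pi$ draws $T$ independent trees and independent heights, and adds the resulting step functions. We regard a draw $f$ as carrying its forest with it.

\subsection{Prior on partitions}\label{sub:trees}
Fix an integer $n_0\ge1$. A tree is \emph{valid} if each leaf contains at least $n_0$ design points and each cut point is the relevant coordinate of a design point in its node. Either of the following priors may be used.
\begin{enumerate}
\item \emph{The branching prior} \citep{cgm98,rs19}. A node at depth $d$ splits with probability $a\alpha^d$, where $0<a\le1$ and $0<\alpha<1/2$.\footnote{The exponent $-d$ in Section 2.1 of \citet{saha} is a misprint for $d$.} The coordinate is uniform, and the cut point is uniform among the values of that coordinate at the design points in the node. A node with no available rule remains a leaf.
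\item \emph{The Poisson prior} \citep{dms98,rp20}. The number of leaves is Poisson with fixed mean $\lambda$, conditioned to be the size of some valid tree. Given its size, the tree is uniform among valid trees.
\end{enumerate}
Both priors use at most $qn$ different rules.

\subsection{Prior on step heights}\label{sub:heights}
The heights have a common law $F$ such that
\begin{equation}\label{eq:height}
F\{\beta:\norm{\beta-v}_\infty\le\delta\}\ge c\,\delta^p e^{-C\norm{v}_\infty^2}
\qquad(v\in\R^p,\ 0<\delta\le1).
\end{equation}
Gaussian, Laplace and Cauchy laws all qualify. \citet{saha} states a small ball condition at $v=0$, but applies it at the heights of the approximating tree, and \eqref{eq:height} is that usage. The condition at $v=0$ does not even imply consistency (Section \ref{sec:counter}). We do not need the upper tail bound that is also assumed there.

\section{Posterior Concentration}\label{sec:conc}

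Put $h_i(f)=H(P_{f(x_i)},P_{f_0(x_i)})$ and
\[
H_n(f)=\frac1n\sum_{i=1}^n h_i(f),\qquad
Q(f)=\sum_{i=1}^n h_i^2(f),\qquad
D(f)=\sum_{i=1}^n \mathrm{KL}(P_{f_0(x_i)}\,\|\,P_{f(x_i)}).
\]
The loss $H_n$ is the one defined by \citet{saha}, and $H_n\le\sqrt{Q/n}$. The posterior \emph{concentrates at rate} $\varepsilon_n$ if, for every $M_n\to\infty$,
\[
\Pi\bigl(H_n(f)>M_n\varepsilon_n\mid Y\bigr)\to0\quad\text{in probability under }f_0 .
\]

Let $Y'$ be a ghost sample, independent of $Y$ and always generated from $f_0$. We write $E_f$ for expectation over $(Y,Y')$ when $Y$ is generated from $f$, and $E_0$ for $E_{f_0}$. For a function $\xi$ of $(f,Y,Y')$, put
\[
\EE\,\xi=E_0\int\xi\;d\Pi(f\mid Y).
\]
By Markov's inequality, $\EE H_n\lesssim\varepsilon_n$ implies concentration at rate $\varepsilon_n$.

The method has two ingredients. The first is a standard information inequality \citep[see][Section 2]{zhang06}: if $E_fe^{\xi}\le1$ for every $f$, then $\EE\,\xi$ is at most the cost of approximating $f_0$ under the prior. The second is a statistic $S(f)$ that compares $Y$ with $Y'$ (Lemma \ref{lem:ghost}). When $f$ generates $Y$, the mean of $1/S(f)$ is at most $e^{-Q(f)/4}$. When $f_0$ generates $Y$, the supremum of $S$ over a whole linear space of dimension $d$ has mean at most $(n+1)^d$. This holds in every exponential family, so the heights never have to be truncated or discretized.

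The parts of this construction have precedents. Ghost samples go back to \citet{vc71}, and the cancellation of normalizing constants within pairs is familiar from matched case-control studies \citep{bd80}. The factors of $S$ use the transform $(u-1)/(u+1)$ of a root likelihood ratio from $\rho$-estimation \citep{bb18}. With it, \citet{bc20} obtained risk bounds for $\rho$-estimators that are uniform over one-parameter exponential families. Conditionally on the unordered pairs, our bound on the supremum is an affine version of the bound on logistic Shtarkov sums that \citet[Lemma 2.2]{cpz26} derive from hyperplane arrangements. We prove it by the sign symmetry argument of \citet{wendel62}. What we add is the use of pairing to bring this count to bear on the ordinary posterior.

\section{Main Results}\label{sec:results}

Throughout this section the prior is as in Section \ref{sec:prior}, $B=\sup_x\norm{f_0(x)}_\infty$, and the following assumptions hold.

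\paragraph{Assumption 1:} For some fixed $M>0$, we have $\norm{\nabla A(\theta)}_\infty\lesssim n^M$ uniformly over $\norm{\theta}_\infty\le B+1$.

\medskip
\citet{saha} imposes this bound on a cube of radius $C^n_\beta$, and the proof there takes $C^n_\beta\gtrsim\log n$. That cube contains ours. The assumption is automatic if $B\lesssim1$.

\paragraph{Assumption 2:} $q\lesssim\sqrt{\log n}$ and $B\lesssim\sqrt{\log n}$.

\medskip
These growth conditions appear in all three theorems of \citet{saha}. The regularity of the design, which is the second assumption there, is not required.

\begin{theorem}\label{thm:main}
Let $f^*$ be a step function on a valid tree with at most $k$ leaves and depth $\lesssim\log n$, whose heights have sup-norm at most $B$. Let $t\ge k\log n+D(f^*)$. Then
\[
\text{\rm(i)}\ \ \EE K\lesssim\frac{t}{\log t},\qquad
\text{\rm(ii)}\ \ \EE Q\lesssim t+\frac{t\log n}{\log t},\qquad
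\text{\rm(iii)}\ \ \EE H_n\lesssim\sqrt{\frac tn}.
\]
In particular the posterior concentrates at rate $\sqrt{t/n}$.
\end{theorem}
\begin{proof}
See Section \ref{sec:proof}.
\end{proof}

If $t$ is at least a fixed positive power of $n$, then (ii) gives the same rate for the stronger loss $\sqrt{Q/n}$. This is the case in Theorems \ref{thm:mono} and \ref{thm:holder}.

The next lemma lets us ignore validity when choosing an approximation. Let $\Delta$ be the Euclidean diameter of the range of $f_0$, and let
\[
\Lambda_n=\sup_{\norm{\theta}_\infty\le B}\norm{\nabla^2A(\theta)}_{\rm op}.
\]
Recall that $\nabla^2A(\theta)$ is the covariance matrix of $\phi$ under $P_\theta$.

\begin{lemma}\label{lem:prune}
Let $g$ be a step function on any tree with at most $k$ leaves and depth $\lesssim\log n$, whose heights are values of $f_0$. Then Theorem \ref{thm:main} applies with any
\[
t\ge k\log n+\Lambda_n\Bigl(n_0k\Delta^2+\sum_{i=1}^n\norm{g(x_i)-f_0(x_i)}_2^2\Bigr).
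\]
\end{lemma}
\begin{proof}
See Section \ref{sec:prelim}.
\end{proof}

\subsection{Results on Step Functions}
A k-d tree is a balanced tree that cycles through the coordinates and cuts each node at a median of its design points. If it has $k$ leaves, then its depth is $\log_2k$ and each leaf contains at least $\lfloor n/k\rfloor$ design points. Following \citet{saha}, the complexity $K_{f_0}$ of a step function $f_0$ is the least number of leaves of a k-d tree that represents it exactly.

\begin{theorem}\label{thm:step}
If $f_0$ is a step function with $K_{f_0}\lesssim\sqrt n$, then for every $\gamma\ge1/2$ the posterior concentrates at rate
\[
\varepsilon_n=n^{-1/2}\sqrt{K_{f_0}\log^{2\gamma}(n/K_{f_0})}.
\]
\end{theorem}
\begin{proof}
The k-d tree is valid for large $n$. Apply Theorem \ref{thm:main} with $f^*=f_0$ and $t=K_{f_0}\log n$, and note that $\log(n/K_{f_0})\asymp\log n$.
\end{proof}

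\subsection{Results on Monotone Functions}
Let $p=1$, and suppose that in each coordinate $f_0$ is either nondecreasing or nonincreasing. \citet{saha} states the rate $n^{-1/(2+q)}\sqrt{\log n}$. For $q\ge2$, the assumptions made there allow designs on which no procedure is uniformly consistent (Section \ref{sec:counter}). We prove the following instead. The \emph{dyadic lattice} consists of the centres of the $n=2^{qJ}$ dyadic cubes of side $2^{-J}$.

\begin{theorem}\label{thm:mono}
Let $f_0$ be monotone in this sense, with $\Lambda_nB^2\lesssim\log n$. If $q=1$, the posterior concentrates at rate $n^{-1/3}\sqrt{\log n}$ for every design. If $q\ge2$ is fixed and the design is the dyadic lattice, it concentrates at rate $n^{-1/(2q)}\log n$.
\end{theorem}
\begin{proof}
We may assume $B>0$. Since $\Delta\le2B$, Lemma \ref{lem:prune} gives the rate $\sqrt{k\log n/n}$ once we find $g$ with at most $k$ leaves and total squared error $\lesssim kB^2$. In each leaf, $g$ will take the value of $f_0$ at one of its design points.

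For $q=1$, cut $[-B,B]$ into $k=\lceil n^{1/3}\rceil$ equal intervals. The design points that $f_0$ maps into a given interval are consecutive, so these groups are the leaves of a balanced tree. The error is at most $n(2B/k)^2\le4kB^2$.

For $q\ge2$ we use adaptive subdivision in the manner of \citet{bs67}. After reflections, $f_0$ is nondecreasing. For a dyadic cube $\Omega$ of side $2^{-j}$, $0\le j\le J$, let $w_\Omega$ be $\sqrt{n2^{-qj}}$ times the oscillation of $f_0$ over its design points. The cubes of this size form at most $q2^{j(q-1)}$ chains in the direction $(1,\dots,1)$, and the oscillations along a chain sum to at most $2B$. Hence
\[
W:=\sum_\Omega w_\Omega\le2qB\sqrt n\sum_{j=0}^J2^{j(q/2-1)}\lesssim Bn^{1-1/q}\log n .
\]
Starting from the unit cube, subdivide whenever $w_\Omega>B$. This stops by level $J$, where $w_\Omega=0$. It produces at most $1+2^qW/B$ leaves, and the error is at most $\sum_{\rm leaves}w_\Omega^2\le BW$. So $k\asymp n^{1-1/q}\log n$ works.
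\end{proof}

\subsection{Results on H\"older Continuous Functions}

\begin{theorem}\label{thm:holder}
Suppose that $\norm{f_0(x)-f_0(x')}_2\le L_0\norm{x-x'}_2^\nu$ for all $x,x'$, with $L_0$ and $0<\nu\le1$ fixed. Then the posterior concentrates at rate
\[
\varepsilon_n=n^{-\nu/(2\nu+q)}\sqrt{\log n+q^\nu\Lambda_n}.
\]
This is of order $n^{-\nu/(2\nu+q)}\sqrt{\log n}$ whenever $q^\nu\Lambda_n\lesssim\log n$. In particular it is so in every family if $B\lesssim1$, and for all $B\lesssim\sqrt{\log n}$ if $\nabla^2A$ is bounded.
\end{theorem}
\begin{proof}
Put $k=n^{q/(2\nu+q)}$ and choose the integer $s$ with $2^s\le k^{1/q}<2^{s+1}$. The dyadic cubes of side $2^{-s}$ are the leaves of a tree with at most $k$ leaves and depth $qs\le\log_2n$. Let $g$ take on each cube the value of $f_0$ at its centre. Its total squared error is at most $nL_0^2q^\nu2^{-2s\nu}\le4L_0^2q^\nu k$, and $\Delta^2\le L_0^2q^\nu$. So Lemma \ref{lem:prune} applies with $t\asymp k(\log n+q^\nu\Lambda_n)=n\varepsilon_n^2$.
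\end{proof}

\paragraph{Remark:} The statement in \citet{saha} has no term involving $\Lambda_n$. Section \ref{sec:counter} shows that some such term is necessary when $B$ grows.

\section{Implications}\label{sec:impl}

\paragraph{Continuous Regression and Classification:} For Gaussian responses with known covariance, and for multinomial responses with the logit link, $\nabla^2A$ is bounded. Assumption 1 and the conditions on $\Lambda_n$ then follow from Assumption 2.

\paragraph{Count Regression:} For Poisson responses with the log link, $A(\theta)=e^\theta$, and Assumption 1 holds because $e^{B+1}\lesssim n$. Thus Theorem \ref{thm:step} applies, and the H\"older rate $n^{-\nu/(2\nu+q)}\sqrt{\log n}$ holds for $B\lesssim1$. \citet{saha} left near-minimax concentration open for this link. \citet{jp26} obtain this H\"older rate for a single tree, with a prior and an $L_1$ loss on the intensity scale.

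\paragraph{Size of the Forest:} In Theorem \ref{thm:holder}, if $q^\nu\Lambda_n\lesssim\log n$, then Theorem \ref{thm:main}(i) gives $\EE K\lesssim n^{q/(2\nu+q)}$. So the posterior mean number of leaves is at most of the order one would choose if $\nu$ were known.

\section{Discussion}\label{sec:disc}

The argument uses only two estimates on the tree prior, both contained in Lemma \ref{lem:prior}. It leaves two questions open. For step functions and the stronger loss $\sqrt{Q/n}$, Theorem \ref{thm:main}(ii) gives the rate of Theorem \ref{thm:step} when $\gamma\ge1$ or $K_{f_0}\ge n^c$, and we do not know whether $\gamma=1/2$ is always attained. For monotone functions on a lattice with $q\ge2$, our exponent $1/(2q)$ is minimax for root mean square error in Gaussian regression \citep{hwcs19}. We neither prove nor disprove the rate $n^{-1/(2+q)}\sqrt{\log n}$ for the weaker loss $H_n$ on such designs.

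\begin{thebibliography}{99}\small

\bibitem[Baraud and Birg\'e(2018)]{bb18}
Baraud, Y. and Birg\'e, L. (2018). Rho-estimators revisited: general theory and applications. \emph{Ann. Statist.} 46, 3767--3804.

\bibitem[Baraud and Birg\'e(2020)]{bb20}
Baraud, Y. and Birg\'e, L. (2020). Robust Bayes-like estimation: rho-Bayes estimation. \emph{Ann. Statist.} 48, 3699--3720.

\bibitem[Baraud and Chen(2020)]{bc20}
Baraud, Y. and Chen, J. (2020). Robust estimation of a regression function in exponential families. arXiv:2011.01657.

\bibitem[Birman and Solomyak(1967)]{bs67}
Birman, M. Sh. and Solomyak, M. Z. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. \emph{Mat. Sb.} 73, 331--355.

\bibitem[Breslow and Day(1980)]{bd80}
Breslow, N. E. and Day, N. E. (1980). \emph{Statistical Methods in Cancer Research, Volume I}. IARC, Lyon.

\bibitem[Chardon et~al.(2026)]{cpz26}
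Chardon, H., Pathak, R. and Zhivotovskiy, N. (2026). Beyond modern asymptotics for log-likelihood ratios in logistic regression. arXiv:2608.02507.

\bibitem[Chipman et~al.(1998)]{cgm98}
Chipman, H. A., George, E. I. and McCulloch, R. E. (1998). Bayesian CART model search. \emph{J. Amer. Statist. Assoc.} 93, 935--948.

\bibitem[Chipman et~al.(2010)]{cgm10}
Chipman, H. A., George, E. I. and McCulloch, R. E. (2010). BART: Bayesian additive regression trees. \emph{Ann. Appl. Stat.} 4, 266--298.

\bibitem[Denison et~al.(1998)]{dms98}
Denison, D. G. T., Mallick, B. K. and Smith, A. F. M. (1998). A Bayesian CART algorithm. \emph{Biometrika} 85, 363--377.

\bibitem[Ghosal and van~der Vaart(2007)]{gv07}
Ghosal, S. and van der Vaart, A. (2007). Convergence rates of posterior distributions for noniid observations. \emph{Ann. Statist.} 35, 192--223.

\bibitem[Han et~al.(2019)]{hwcs19}
Han, Q., Wang, T., Chatterjee, S. and Samworth, R. J. (2019). Isotonic regression in general dimensions. \emph{Ann. Statist.} 47, 2440--2471.

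\bibitem[Jeong and Ro\v{c}kov\'a(2023)]{jr23}
Jeong, S. and Ro\v{c}kov\'a, V. (2023). The art of BART: minimax optimality over nonhomogeneous smoothness in high dimension. \emph{J. Mach. Learn. Res.} 24(337), 1--65.

\bibitem[Ji and Peng(2026)]{jp26}
Ji, L. and Peng, X. (2026). Posterior concentration for Poisson BCART models. arXiv:2612.14787.

\bibitem[Linero and Yang(2018)]{ly18}
Linero, A. R. and Yang, Y. (2018). Bayesian regression tree ensembles that adapt to smoothness and sparsity. \emph{J. R. Stat. Soc. Ser. B} 80, 1087--1110.

\bibitem[Ro\v{c}kov\'a and Saha(2019)]{rs19}
Ro\v{c}kov\'a, V. and Saha, E. (2019). On theory for BART. \emph{Proc. 22nd AISTATS}, 2839--2848.

\bibitem[Ro\v{c}kov\'a and van~der Pas(2020)]{rp20}
Ro\v{c}kov\'a, V. and van der Pas, S. (2020). Posterior concentration for Bayesian regression trees and forests. \emph{Ann. Statist.} 48, 2108--2131.

\bibitem[Saha(2023)]{saha}
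Saha, E. (2023). Generalized Bayesian additive regression trees: theory and software. arXiv:2304.12505.

\bibitem[Tsybakov(2009)]{tsy09}
Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer, New York.

\bibitem[van~der Pas and Ro\v{c}kov\'a(2017)]{pr17}
van der Pas, S. and Ro\v{c}kov\'a, V. (2017). Bayesian dyadic trees and histograms for regression. \emph{Advances in Neural Information Processing Systems} 30, 2089--2099.

\bibitem[Vapnik and Chervonenkis(1971)]{vc71}
Vapnik, V. N. and Chervonenkis, A. Ya. (1971). On the uniform convergence of relative frequencies of events to their probabilities. \emph{Theory Probab. Appl.} 16, 264--280.

\bibitem[Wendel(1962)]{wendel62}
Wendel, J. G. (1962). A problem in geometric probability. \emph{Math. Scand.} 11, 109--111.

\bibitem[Zhang(2006)]{zhang06}
Zhang, T. (2006). From $\varepsilon$-entropy to KL-entropy: analysis of minimum information complexity density estimation. \emph{Ann. Statist.} 34, 2180--2210.

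\end{thebibliography}

\newpage
\appendix
\begin{center}{\large\bf SUPPLEMENTARY MATERIALS}\end{center}

\section{Preliminary Results with Proof}\label{sec:prelim}

Given disjoint, possibly empty, blocks $I_1,\dots,I_m\subseteq\{1,\dots,n\}$, define
\begin{gather*}
z_j(f)=\sum_{i\in I_j}\bigl(f(x_i)-f_0(x_i)\bigr)^\top\bigl(\phi(Y_i)-\phi(Y_i')\bigr),\\
S(f)=\prod_{j=1}^m\frac{2}{1+e^{-z_j(f)/2}},\qquad
R(f)=\sum_{j=1}^m\min\Bigl\{2,\sum_{i\in I_j}h_i^2(f)\Bigr\}.
\end{gather*}
The main case is that of $n$ singleton blocks, for which $R=Q$.

\begin{lemma}\label{lem:ghost}
{\rm(a)} For every $f$, we have $E_f[1/S(f)]\le e^{-R(f)/4}$.

{\rm(b)} For every linear space $V$ of functions with $\dim V\le d$, we have $E_0\sup_{f\in V}S(f)\le(m+1)^d$.
\end{lemma}
\begin{proof}
(a) Let $\ell_i=p_{f(x_i)}/p_{f_0(x_i)}$. The normalizing constants cancel in $\ell_i(Y_i')/\ell_i(Y_i)$, so
\[
e^{-z_j/2}=\prod_{i\in I_j}\ell_i(Y_i')^{1/2}\,\ell_i(Y_i)^{-1/2}.
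\]
Under $E_f$ all these factors are independent, and both factors with index $i$ have mean $1-h_i^2/2$. Hence $E_fe^{-z_j/2}\le e^{-u}$, where $u\in[0,2]$ is the $j$-th term of $R$. Now
\[
\tfrac12(1+e^{-u})=e^{-u/2}\cosh(u/2)\le e^{-u/2+u^2/8}\le e^{-u/4}.
\]
Multiply over the blocks.

(b) Let $\zeta_1,\dots,\zeta_m$ be independent of each other and of the samples, with the symmetric distribution function $1/(1+e^{-u/2})$. Then
\[
S(f)=2^m\Pr\bigl(z_j(f)>\zeta_j\text{ for all }j\mid Y,Y'\bigr).
\]
For $\sigma\in\{\pm1\}^m$, let $G_\sigma$ be the event that some $f\in V$ satisfies $\sigma_j(z_j(f)-\zeta_j)>0$ for all $j$. (Here and in the supremum, a countable dense subset of $V$ suffices, which settles measurability.) Exchange $Y_i$ and $Y_i'$ for $i\in I_j$, and replace $\zeta_j$ by $-\zeta_j$. Under $E_0$ this preserves the joint law, and it changes the sign of $z_j(f)-\zeta_j$ for every $f$. So all the $G_\sigma$ are equally likely, and
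\[
E_0\sup_VS\le2^m\Pr(G_{(1,\dots,1)})=\sum_\sigma\Pr(G_\sigma).
\]
The right side is the expected number of strict sign vectors taken by $m$ affine functions on $V$. That number is at most $r(m,d)$, the largest number of regions into which $m$ hyperplanes cut $\R^d$. Adding one hyperplane at a time gives $r(m,d)\le r(m-1,d)+r(m-1,d-1)$, with $r(0,d)=r(m,0)=1$. By induction, $r(m,d)\le(m+1)^d$.
\end{proof}

\begin{lemma}\label{lem:prior}
A tree drawn from either prior of Section \ref{sub:trees} has the following properties.

{\rm(a)} It has exactly $l$ leaves with probability at most $C^l(l!)^{-c}$.

{\rm(b)} Let $\mT$ be a valid tree with $k$ leaves and depth $\lesssim\log n$, and let $q\le n$. With probability at least $n^{-Ck}$, the tree drawn refines $\mT$ and has at most $2k$ leaves.
\end{lemma}
\begin{proof}
Under the Poisson prior, an attainable size $l$ has probability between $e^{-\lambda}\lambda^l/l!$ and $\lambda^{l-1}/l!$. This gives (a). It also gives (b), because $k!\le n^k$ and, by \eqref{eq:count}, at most $(qn+1)^{2k}$ valid trees have $k$ leaves.

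Now take the branching prior. By \eqref{eq:count} with $N=1$, there are at most $4^l$ shapes with $l$ leaves. In any of them the $i$-th internal node, in order of depth, has depth at least $\log_2(i+1)-1$. All $l-1$ internal nodes must split, so the shape has probability at most $\alpha^{\log_2(l!)-l}$. This gives (a). If $k\ge2$, then $\mT$ itself has probability at least $n^{-Ck}$: an internal node at depth $d$ contributes a factor of at least $a\alpha^d/(qn)$, and a leaf contributes at least $1-\alpha$. If $k=1$, the tree drawn has at most two leaves with probability at least $(1-\alpha)^2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:prune}]
Work down from the root. Whenever a rule sends fewer than $n_0$ of the design points currently in its node to one child, replace the node by the subtree of the other child. This reroutes fewer than $n_0$ points and happens fewer than $k$ times. Then lower each remaining cut point to the largest value of its coordinate among the design points sent left. The result is a step function $f^*$ on a valid tree, with no more leaves and no greater depth. It agrees with $g$ at all but at most $n_0k$ design points, and at those it is within $\Delta$ of $f_0$. Finally,
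\begin{equation}\label{eq:kl}
\mathrm{KL}(P_{\theta_0}\|P_\theta)=A(\theta)-A(\theta_0)-\nabla A(\theta_0)^\top(\theta-\theta_0),
\end{equation}
so Taylor's formula gives $D(f^*)\le\Lambda_n\sum_i\norm{f^*(x_i)-f_0(x_i)}_2^2$.
\end{proof}

\section{Proof of Main Results}\label{sec:proof}

This section proves Theorem \ref{thm:main}. Parts (i) and (ii) already give Theorems \ref{thm:mono} and \ref{thm:holder}, and Theorem \ref{thm:step} for $\gamma\ge1$. Section \ref{sub:log} is needed only for $\gamma<1$.

\subsection{Change of Measure}
Let $\delta=n^{-M-1}$. Let $\mN$ be the event that each of the $T$ trees refines the tree of $f^*$, has at most $2k$ leaves, and has each height within $\delta/T$, in sup-norm, of the value of $f^*/T$ on that leaf. By Lemma \ref{lem:prior}(b), \eqref{eq:height} and $B^2\lesssim\log n$, we have $\Pi(\mN)\ge n^{-Ck}$. On $\mN$ the function $f$ is uniformly within $\delta$ of $f^*$, so \eqref{eq:kl} and Assumption 1 give $D(f)\le D(f^*)+C$.

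Let $L(f)=\prod_i\ell_i(Y_i)$ be the likelihood ratio of $f$ to $f_0$, and let $Z=\int L\,d\Pi$, so that $E_0Z=1$. Restricting this integral to $\mN$ and using Jensen's inequality,
\[
E_0\log Z\ge\log\Pi(\mN)-\sup_{\mN}D\ge-Ct .
\]
The posterior is $L\,d\Pi/Z$, so $\EE[Ze^\xi]=\int E_f[e^\xi]\,d\Pi(f)$. By Jensen's inequality again, every $\xi$ that is nonnegative or $\EE$-integrable satisfies
\begin{equation}\label{eq:key}
\EE\,\xi\le Ct+\log\int E_f[e^\xi]\,d\Pi(f).
\end{equation}

\subsection{Number of Leaves}
Let $K_1$ be the number of leaves of any one of the trees, and let $c,C$ be as in Lemma \ref{lem:prior}(a). Since $l!\ge t^le^{-t}$, we have $\Pi(K_1=l)\le e^{ct}(Ct^{-c})^l$. Put $\kappa=\log\{t^c/(2C)\}$. Then $\int e^{\kappa K_1}d\Pi\le e^{ct}$, and $\kappa\asymp\log t$ because $t\ge\log n\to\infty$. Taking $\xi=\kappa K_1$ in \eqref{eq:key} and summing over the $T$ trees proves (i).

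\subsection{Squared Hellinger Distance}\label{sub:square}
Use singleton blocks. Put $w=2(qn+1)^2(n+1)^p$ and
\[
S^*=\sum_\mE w^{-K(\mE)}\sup_{V_\mE}S,
\]
where the sum runs over all forests that the prior can produce. By \eqref{eq:count} and Lemma \ref{lem:ghost}(b), $E_0S^*\le\sum_{K\ge1}2^{-K}=1$. Every $f$ satisfies $S(f)\le w^KS^*\le w^Ke^{S^*}$. So Lemma \ref{lem:ghost}(a) shows that
\[
\xi=Q/4-K\log w-S^*
\]
has $E_fe^\xi\le e^{Q(f)/4}E_f[1/S(f)]\le1$. It is $\EE$-integrable by (i), and \eqref{eq:key} gives
\begin{equation}\label{eq:Q}
\EE Q/4\le Ct+(\log w)\,\EE K+1 .
\end{equation}
Since $\log w\lesssim\log n$, this proves (ii).

\subsection{Average Hellinger Distance}\label{sub:log}
If $t^2\ge n$, then (iii) follows from (ii) and $H_n\le\sqrt{Q/n}$. Otherwise we repeat Section \ref{sub:square} at a coarser resolution, so that $\log w\lesssim\log t$. Put $m=\lceil t^2\rceil$ and $b=\lceil n/m\rceil\le2n/t^2$.

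On each axis, mark $-\infty$ and the order statistics of the design of ranks $b,2b,\dots$. There are at most $m+1$ marks. The open interval from a mark to the next larger one, or to $+\infty$ after the last, contains the coordinates of fewer than $b$ design points. Round every cut point of $\mE$ down to a mark, obtaining a forest $\bar\mE$. For each rule $(l,u)$ of $\bar\mE$, discard the design points whose $l$-th coordinate lies in the open interval that starts at $u$. At most $Kb$ points are discarded, and they depend only on $\bar\mE$. Every other design point follows the same paths in $\mE$ and in $\bar\mE$.

Fix a partition of $\{1,\dots,n\}$ into $m$ sets of size at most $b$, and remove the discarded indices to obtain blocks $I_1,\dots,I_m$. With these blocks $S(f)=S(\bar f)$, where $\bar f\in V_{\bar\mE}$ has the same heights as $f$. The argument for \eqref{eq:Q} therefore applies with $R$ in place of $Q$, with $S^*$ summed over rounded forests, each with its own blocks, and with $w=2\{q(m+1)+1\}^2(m+1)^p$. As $q\lesssim t$, we now have $\log w\lesssim\log t$, and (i) yields
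\[
\EE R\lesssim t .
\]

At most $R/2$ blocks have $\sum_{i\in I_j}h_i^2>2$. These blocks and the discarded points account for at most $b(K+R)$ indices, and $\sum h_i^2\le R$ over the remaining ones. The Cauchy--Schwarz inequality on each of these two sets gives
\[
nH_n\le\sqrt{nR}+\sqrt{b(K+R)Q}.
\]
Take expectations, use Cauchy--Schwarz once more, and recall from (ii) that $\EE Q\lesssim t\log n$:
\[
n\,\EE H_n\le\sqrt{n\,\EE R}+\sqrt{b\;\EE(K+R)\;\EE Q}
\lesssim\sqrt{nt}+\sqrt{n\log n}\le2\sqrt{nt}.
\]
This proves (iii).\qed

\section{Counterexamples to the Printed Statements}\label{sec:counter}

These examples explain the corrections made to the statements of \citet{saha}. They play no part in the proofs above.

\paragraph{Step heights:} The uniform law on $[-1,1]$ satisfies the small ball condition at zero and the exponential tail bound. Take unit variance Gaussian responses and $f_0\equiv T+1$. Every $f$ drawn from the prior has $|f-f_0|\ge1$ everywhere, so the posterior is inconsistent.

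\medskip
The other two examples use Assouad's lemma \citep[Theorem 2.12]{tsy09}. Consider laws indexed by $\omega\in\{0,1\}^N$, whose affinities are bounded away from zero when the indices differ in one coordinate. The lemma says that every estimator of $\omega$, randomized or not, has expected Hamming error at least $cN$ for some $\omega$. The error is then at least $cN/2$ with probability at least $c/2$.

Suppose that the laws come from functions $f_\omega$, and that the average Hellinger distance between $f_\omega$ and $f_{\omega'}$ is at least $\delta_n/N$ times the Hamming distance of their indices. Estimate $\omega$ by the index of the $f_\omega$ nearest to a posterior draw. By the triangle inequality, some $f_0=f_\omega$ has $E_0\Pi(H_n\ge c\delta_n/4\mid Y)\ge c/2$. This excludes every rate $\varepsilon_n=o(\delta_n)$.

\paragraph{Monotone functions:} Take unit variance Gaussian responses, $q\ge2$, $n$ a power of two, and
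\[
x_i=(i/n,\ 1-i/n,\ i/n,\dots,i/n).
\]
At each level, the k-d cells contain runs of consecutive design points of equal length, and these runs have equal diameters. The design is therefore regular in the sense of \citet[Definitions 3.2 and 3.3]{rp20}, where diameters are measured on the design points. It also satisfies the assumption as printed in \citet{saha}, whose constant may depend on the level.

No two design points are comparable in the coordinatewise order. Hence, for $\omega\in\{0,1\}^n$, the indicator $f_\omega$ of $\bigcup_{i:\omega_i=1}\{x:x\ge x_i\}$ is monotone and has $f_\omega(x_i)=\omega_i$. The argument above applies with $N=n$ and $\delta_n\asymp1$. On the other hand, $n^{-1/(2+q)}\sqrt{\log n}\to0$ when $q\lesssim\sqrt{\log n}$.

\paragraph{H\"older functions:} Take $\phi(y)=y$ and the base measure $\exp(-|y|^{10/9})\,dy$ on $\R$. For $\theta>0$, the substitution $y=\theta^9u$ gives $u$ a density proportional to $\exp\{\theta^{10}(u-|u|^{10/9})\}$. Laplace's method then gives $A'(\theta)\asymp\theta^9$ and $A''(\theta)\asymp\theta^8$ as $\theta\to\infty$. Since $A$ is even, the gradient assumption of \citet{saha} holds even on $[-n,n]$. The affinity of $P_\theta$ and $P_{\theta'}$ is
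\[
\exp\Bigl\{A\Bigl(\frac{\theta+\theta'}2\Bigr)-\frac{A(\theta)+A(\theta')}2\Bigr\}.
\]
For $\theta,\theta'$ within $1$ of $\sqrt{\log n}$, minus its logarithm is of order $I(\theta-\theta')^2$, where $I=\log^4n$.

Fix $q$ and use the dyadic lattice, which is a regular design. Choose a power of two $r\asymp(nI)^{1/(2+q)}$, and let $\Omega_1,\dots,\Omega_N$ be the $N=r^q$ dyadic cubes of side $1/r$. The functions
\[
f_\omega(x)=\sqrt{\log n}+\omega_j\operatorname{dist}(x,\partial\Omega_j)\qquad(x\in\Omega_j)
\]
are $1$-Lipschitz. When $\omega$ changes in one coordinate, the two laws of $Y$ have affinity at least $\exp(-CnIr^{-q-2})\gtrsim1$. Since $\sqrt I/r\to0$, the Hellinger distances at the design points of the affected cube have average of order $\sqrt I/r$. So the argument applies with
\[
\delta_n\asymp\sqrt I/r\asymp n^{-1/(2+q)}(\log n)^{2q/(2+q)}.
\]
Because $2q/(2+q)\ge2/3$, the rate $n^{-1/(2+q)}\sqrt{\log n}$ fails for $\nu=1$. This holds for every fixed $q$, and hence also when $q\to\infty$ slowly enough.

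\end{document}
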